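# Sharp Discrimination Times and the Price of Adaptation for Grid Cell Codes

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how long a population of grid cells must be observed to tell two positions apart, in the testing model of Ost and Reynaud-Bouret. For any module sizes and nested periods, one explicit code is minimax at all distances simultaneously, with the sharp leading constant for the Hamming distance. When the modules can be chosen freely, the minimax time for $n$ cells at distance $\rho$ is of order $\log(1/\rho)/n$. Adaptation is then impossible, and we compute its exact price. For geometric progressions of periods in any dimension, this logarithmic rate holds exactly when the ratio is a Pisot number, while almost every ratio gives an adaptive code with time of order $1/n$.

## 1 Introduction

A grid cell of the entorhinal cortex is active when the animal is close to a vertex of a hexagonal lattice [Ha05]. These cells come in modules. The cells of a module share a period and differ in phase, and successive periods have a roughly constant ratio, close to $1.4$ [St12].

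Much theoretical work asks what this organization is good for. It gives a resolution far beyond that of place cells [MHS12], and it can be read as an error-correcting code [SF11]. Optimality principles have been used to predict the ratio of the periods [WPB15] and the sizes of the modules [Mo17]. The influence of the arithmetic of the periods on the range of the code is studied in [VU18].

Ost and Reynaud-Bouret [OR23] proposed to judge a code by the time needed to test one position against another. Their work is the closest to ours, and we use their model.

> **Definition 1.1.** The *discrimination time* $T(f,\rho)$ of a code $f$ is the observation time needed for the hardest pair of positions at distance at least $\rho$, normalized as in Section 2. The *minimax time* of a class $\mathcal F$ is $T(\mathcal F,\rho)=\inf_{f\in\mathcal F}T(f,\rho)$. A code is *adaptive* on a range of distances if it attains $T(\mathcal F,\rho)$ on the whole range, up to a constant factor.

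Let $\mathcal G$ be the class of codes on the circle with $n_i$ cells of period $\lambda_i$, $1\le i\le m$, where each period divides the previous one. With $\lambda_{m+1}=0$, put
$$W_k=\sum_{i\le k}\frac{n_i}{\lambda_i},\qquad R(\rho)=\min_{1\le k\le m}W_k\max(\rho,\lambda_{k+1}).$$
The main theorem of [OR23] (Theorem 4.2 there) states that
$$T(\mathcal G,\rho)\ge 1/\lfloor 6R(\rho)\rfloor\quad\text{if }[\rho,1/2]\text{ contains a multiple of }\lambda_2.\tag{1.1}$$
Under extra conditions on the modules, their explicit code achieves $16\log_2(1/\rho)/R(\rho)$. Their random codes avoid the logarithm, for large modules and a restricted range of $\rho$. This leaves three problems.

**Problem 1** is to determine $T(\mathcal G,\rho)$ for all modules and all distances, without a logarithmic gap.

**Problem 2** concerns the class $\bar{\mathcal G}$ in which only the number $n$ of cells is fixed. What is its minimax time, and is there an adaptive code? For the animal, the question is whether one grid system can serve both coarse and fine tasks optimally. Both questions are left open in [OR23], where the upper bound $O(\log(1/\rho)/n)$ is obtained.

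**Problem 3**, also raised there, is to treat non-integer ratios and higher dimensions.

For Problem 1, we show that the relevant quantity is
$$D(\rho)=\min_{\rho\le t\le1/2}\Phi(t),\qquad \Phi(t)=2\sum_{i=1}^m n_i\|t/\lambda_i\|,\tag{1.2}$$
where $\|x\|$ is the distance from $x$ to $\mathbb Z$. No code separates every pair at distance at least $\rho$ with more than $D(\rho)$ cells. One code achieves $D(\rho)-O(\log^2(2+D(\rho)))$ for all $\rho$, with an absolute constant in the error term.

For Problem 2, we prove that $T(\bar{\mathcal G},\rho)\asymp\log(1/\rho)/n$ for all $\rho\ge2^{-n}$. Adapting to a range $[\rho_{\min},\rho_{\max}]$ with $\rho_{\min}\ge 2^{-\lfloor n/2\rfloor}$ costs a factor of order
$$1+\log\frac{\log(1/\rho_{\min})}{\log(1/\rho_{\max})}.$$
For Problem 3, we show that both losses persist for Pisot ratios, on any lattice, and that both disappear for almost every ratio.

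Section 2 describes the model. Sections 3, 4 and 5 treat the three problems in turn. Section 6 is a discussion, and Section 7 contains two auxiliary lemmas.

## 2 Discrimination time

### 2.1 Model and notation

Positions lie on $\mathbb R/\mathbb Z$, with distance $\|s-s'\|$. At position $s$, the $n$ cells emit independent Poisson processes. The rate is $\mu>1$ for the cells in a set $I^f_s$, called *active*, and $1$ for the others.

Fix positive integers $n_1,\dots,n_m$ with sum $n$. Fix periods $1=\lambda_1>\dots>\lambda_m$ whose ratios $q_k=\lambda_k/\lambda_{k+1}$, $k<m$, are integers. A code belongs to $\mathcal G$ if, for each $k$, it has $n_k$ cells that are each active on a set of the form $[a,b)+\lambda_k\mathbb Z$. The class $\bar{\mathcal G}$ is the union of all these classes for a given $n$. The place cell codes $\mathcal P$ are the case $m=1$.

We write $A_k=\lambda_{k+1}W_k$. Logarithms are natural unless a base is shown, and $1/0=\infty$. The positive constants $c,C$ may change from line to line. They are absolute, except in Section 5 and Lemma 7.2.

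### 2.2 Discrimination time and Hamming distance

Put
$$\Delta^f_{s,s'}=\max\big(|I^f_s\setminus I^f_{s'}|,\,|I^f_{s'}\setminus I^f_s|\big),\qquad H^f_{s,s'}=|I^f_s\,\triangle\, I^f_{s'}|.$$
Thus $H^f_{s,s'}$ counts the cells that *separate* $s$ from $s'$. By [OR23, Proposition 2.1], the time needed to test $s$ against $s'$ at a given error level is $1/\Delta^f_{s,s'}$, up to factors depending only on $\mu$ and the level. Accordingly,
$$T(f,\rho)=\max_{\|s-s'\|\ge\rho}\frac1{\Delta^f_{s,s'}}.$$
We also set
$$H(f,\rho)=\min_{\|s-s'\|\ge\rho}H^f_{s,s'},\qquad H(\mathcal F,\rho)=\max_{f\in\mathcal F}H(f,\rho).$$
These two quantities are nondecreasing in $\rho$ and at most $n$. For codes and for classes,
$$1/H\le T\le 2/H.\tag{2.1}$$
Adding cells never decreases $\Delta$ or $H$, so our constructions may use fewer than $n$ cells.

We state sharp constants for $H$ because it follows the testing problem closely. After time $\tau$, the Hellinger affinity of the two laws is exactly $\exp(-\tau H^f_{s,s'}(\sqrt\mu-1)^2/2)$. Their Chernoff information per unit time lies between $\psi(1/2)H^f_{s,s'}$ and $(\max_{[0,1]}\psi)H^f_{s,s'}$, where $\psi(x)=1+(\mu-1)x-\mu^x$. For the value $\mu=30$ simulated in [OR23], these two bounds differ by less than $8\%$.

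## 3 Results for grid cell codes with given modules

**Theorem 3.1.** *There are absolute constants $c,C>0$ with the following property. For every choice of $(n_i,\lambda_i)_{i\le m}$, there is a code $f^*\in\mathcal G$ such that, for all $\rho\in(0,1/2]$,*
$$D(\rho)-C\log^2(2+D(\rho))\le H(f^*,\rho)\le H(\mathcal G,\rho)\le\lfloor D(\rho)\rfloor.\tag{3.1}$$
*In particular,*
$$\frac1{\lfloor D(\rho)\rfloor}\le T(\mathcal G,\rho)\le T(f^*,\rho)\le\frac2{\lfloor cD(\rho)\rfloor}.\tag{3.2}$$

To deduce (3.2) from (3.1), use (2.1) and choose $c\le1/2$ such that $C\log^2(2+x)\le x/2$ for all $x\ge1/c$. The two sides of (3.1) are proved in the next two subsections.

### 3.1 Lower bound on the minimax discrimination time

*Proof of the last inequality in (3.1).* Fix $t\in[\rho,1/2]$ and a cell of period $\lambda$. Let $e\equiv t\pmod\lambda$ satisfy $|e|=\lambda\|t/\lambda\|$. The cell separates $s$ from $s+t$ only if an endpoint of its active set lies between $s$ and $s+e$.

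There are at most $2/\lambda$ endpoints on the circle, so the set of such $s$ has measure at most $2\|t/\lambda\|$. Summing over the cells gives $\int_0^1H^f_{s,s+t}\,ds\le\Phi(t)$. The integer $H(f,\rho)$ is therefore at most $\Phi(t)$. ∎

Let us compare this bound with (1.1). If $t>0$ is a multiple of $\lambda_{k+1}$, or if $k=m$ and $t>0$ is arbitrary, only the first $k$ modules contribute to $\Phi(t)$. Hence
$$\Phi(t)\le2W_kt.\tag{3.3}$$
Assume the hypothesis of (1.1). Take $t=\lambda_{k+1}\lceil\rho/\lambda_{k+1}\rceil$ if $k<m$, and $t=\rho$ if $k=m$. Then $t\in[\rho,1/2]$ and $t\le2\max(\rho,\lambda_{k+1})$. So $D(\rho)\le4R(\rho)$, and (3.2) implies (1.1) with $4$ in place of $6$.

Conversely, $D(\rho)\ge R(\rho)$ always holds, since $\Phi(t)\ge2W_kt$ for $\lambda_{k+1}/2<t\le\lambda_k/2$. Without the hypothesis of (1.1), $R$ can have the wrong order. For $n_i=1$ and $\lambda_i=3^{1-i}$, we have $R(1/2)=1/2$ and $D(1/2)=m$.

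### 3.2 Upper bound and an adaptive code

Spacing the phases evenly within each module can lose one separating cell per module, and $m$ may be much larger than $D(\rho)$. We therefore coordinate the phases of different modules.

Let $Q_k=1/\lambda_k$. A *$k$-block* is a set of integers $\{aQ_k,\dots,(a+1)Q_k-1\}$ with $a\ge0$ an integer. Lemma 7.1, applied with $q_k=2$ for $k\ge m$, gives a van der Corput type sequence $(x_j)_{j\ge0}$ with two properties.

**(V1)** As $j$ runs through a $k$-block, the sets $x_j+\mathbb Z$ partition a coset of $Q_k^{-1}\mathbb Z$.

**(V2)** For a finite interval $I$ of nonnegative integers and a real interval $J=(a,b]$, let $N(I,J)=\sum_{j\in I}|(x_j+\mathbb Z)\cap J|$. Then, with $C_0$ absolute,
$$\big|N(I,J)-|I||J|\big|\le C_0\log(2+|I||J|).$$

**Example 3.2 (The code $f^*$).** Distribute the indices $0,\dots,W_m-1$ among the modules, starting with the finest. With $W_0=0$, module $k$ receives the interval $[W_m-W_k,\,W_m-W_{k-1})$.

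This interval has length $n_kQ_k$, and its left endpoint $\sum_{i>k}n_iQ_i$ is a multiple of $Q_k$. It is therefore a union of $n_k$ $k$-blocks. To the block with first index $j$ we attach a cell that is active on
$$[x_j/2,\ x_j/2+\lambda_k/2)+\lambda_k\mathbb Z.$$

This cell changes state exactly at the points of $x_j/2+(\lambda_k/2)\mathbb Z$, which we call its *switches*. Let $\nu_k(J)$ be the total number of switches in $J$ of the cells of modules $1,\dots,k$, with $\nu_0=0$. These modules together hold a single interval of indices, and (V1) gives $\nu_k(J)=N([W_m-W_k,W_m),2J)$. By (V2),
$$\big|\nu_k(J)-2W_k|J|\big|\le C_0\log(2+2W_k|J|)\qquad\text{for }J=(a,b].\tag{3.4}$$

*Proof of the first inequality in (3.1).* Write $D=D(\rho)$. We may assume $D>1$, since otherwise the left side of (3.1) is negative for large $C$. Put $\delta=C_0\log(2+D)$. Fix $s\in\mathbb R$ and $t\in[\rho,1/2]$. We bound $H^{f^*}_{s,s+t}$ from below.

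**Step 1: summation by parts.** Let $e_1=t$. For $k<m$, let $e_{k+1}$ be a residue of $e_k$ modulo $\lambda_{k+1}$ of least absolute value, choosing $e_{k+1}=e_k$ whenever $|e_k|\le\lambda_{k+1}/2$. Then $u_k=|e_k|$ is the distance from $t$ to $\lambda_k\mathbb Z$. It is nonincreasing in $k$ and at most $\lambda_k/2$.

Let $J_k$ be the interval with endpoints $s$ and $s+e_k$, open on the left and closed on the right. A cell of module $k$ has at most one switch in $J_k$. It separates $s$ from $s+t$ exactly when it has one. So module $k$ contributes $\nu_k(J_k)-\nu_{k-1}(J_k)$ separating cells.

Let $H_k$ be the total contribution of modules $1,\dots,k$, and let $F_k=2\sum_{i\le k}n_iu_i/\lambda_i$. For $i<m$, put
$$h_i=\nu_i(J_i)-\nu_i(J_{i+1}),\qquad \phi_i=2W_i(u_i-u_{i+1})\ge0.$$
Summation by parts gives
$$H_k=\sum_{i<k}h_i+\nu_k(J_k),\qquad F_k=\sum_{i<k}\phi_i+2W_ku_k.\tag{3.5}$$

**Step 2: stopping.** Since $F_m=\Phi(t)\ge D$, there is a least index $l$ with $F_l\ge D-1$. For $k<l$ we have $2W_ku_k\le F_k<D$. Thus (3.4) gives
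$$\big|\nu_k(J)-2W_k|J|\big|\le\delta\qquad\text{if }k<l\text{ and }|J|\le u_k.\tag{3.6}$$
In particular $|h_k-\phi_k|\le2\delta$ for $k<l$.

Put $g_k=D-\sum_{i<k}\phi_i$. If $l\ge2$, then $\sum_{i<l}\phi_i\le F_{l-1}<D-1$. In all cases,
$$D=g_1\ge g_2\ge\dots\ge g_l>1.\tag{3.7}$$
By (3.5), $2W_lu_l\ge g_l-1$. Apply (3.4) to a subinterval of $J_l$ of length $(g_l-1)/(2W_l)$. This gives $\nu_l(J_l)\ge g_l-1-\delta$, and so
$$H^{f^*}_{s,s+t}\ge H_l\ge D-1-\delta+\sum_{k<l}(h_k-\phi_k).\tag{3.8}$$

Consider the indices $k<l$ for which $[t,1-t]$ contains no multiple of $\lambda_{k+1}$. Because the periods are nested, they form an initial segment $1,\dots,p$, possibly with $p=0$. We split the sum in (3.8) at $p$.

**Step 3: the indices $k\le p$.** Suppose $p\ge1$, and put $\varepsilon=1/2-t$. As $[t,1-t]$ contains no multiple of $\lambda_{p+1}$, the integer $Q_{p+1}$ is odd and $\varepsilon<\lambda_{p+1}/2\le\lambda_p/4$.

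For $k\le p$, the integer $Q_k$ is then odd, so $u_k=\lambda_k/2-\varepsilon\ge\varepsilon$. Every cell of module $k$ has opposite states at $s$ and $s+1/2$. It therefore separates $s$ from $s+t$ unless it has a switch in $(s+t,s+1/2]$, and it has at most one switch there. Hence
$$H_p=\sum_{k\le p}n_k-\nu_p\big((s+t,s+1/2]\big),\qquad F_p=\sum_{k\le p}n_k-2W_p\varepsilon.$$
By (3.6), $|H_p-F_p|\le\delta$. By (3.5) and (3.6) again,
$$\sum_{k\le p}(h_k-\phi_k)=(H_p-F_p)-\big(\nu_p(J_{p+1})-2W_pu_{p+1}\big)\ge-2\delta.$$

**Step 4: the indices $p<k<l$.** Call such an index a *wrap* if $u_k>\lambda_{k+1}/2$. If $k$ is not a wrap, then $J_{k+1}=J_k$ and $h_k=\phi_k=0$. We show that there are few wraps.

Let $p<k<l$, and let $t'$ be the least multiple of $\lambda_{k+1}$ that is at least $t$. Then $t'\in[t,1-t]$. As $\Phi$ is even and $1$-periodic, $\Phi(t')\ge D$. Only the first $k$ terms of $\Phi$ can be nonzero at $t'$, and their sum is $2W_k$-Lipschitz. Hence $D\le F_k+2A_k$. Also,
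$$F_k=D-g_{k+1}+2W_ku_{k+1}\le D-g_{k+1}+A_k.$$
It follows that $g_{k+1}\le3A_k$.

If $k\le l-2$ is a wrap, then $u_k>\lambda_{k+1}/2$ and $u_{k+2}\le\lambda_{k+1}/4$. So
$$g_k-g_{k+2}=\phi_k+\phi_{k+1}\ge2W_k(u_k-u_{k+2})\ge\frac{A_k}2\ge\frac{g_{k+2}}6,$$
that is, $g_{k+2}\le\frac67g_k$. Apply this to every second wrap and use (3.7). There are at most $2\log_{7/6}D$ wraps with $k\le l-2$, and at most one more with $k=l-1$.

Inserting Steps 3 and 4 into (3.8), we obtain
$$H^{f^*}_{s,s+t}\ge D-1-3\delta-2\delta\,(1+2\log_{7/6}D)\ge D-C\log^2(2+D).\qquad∎$$

**Remark 3.3 (Coherence of the modules).** Let $k<m$. We have $\Phi(\lambda_{k+1})=2A_k$. So if $A_k<1/2$, every code in $\mathcal G$ confuses two positions at distance $\lambda_{k+1}$.

Suppose instead that $A_k\ge1$. The interval $[W_m-W_k,W_m)$ starts at a multiple of $Q_{k+1}$ and has length at least $Q_{k+1}$, so it contains a $(k+1)$-block. The switches of the first $k$ modules then contain a coset of $(\lambda_{k+1}/2)\mathbb Z$. Hence $f^*$ separates every pair at a distance in $[\lambda_{k+1}/2,\lambda_k/2]$.

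Coherence is thus governed by the sum $W_k$, which can be $k$ times its largest term. This shows that the factor $k$ questioned after Theorem 4.2 of [OR23] cannot be removed.

> **Summary of the results for given modules**
>
> 1. The best Hamming distance at range $\rho$ is $D(\rho)$, up to an additive $O(\log^2(2+D(\rho)))$.
> 2. The code $f^*$ attains this for all $\rho$ at once, with no condition on the number or sizes of the modules.

## 4 Results for the general class $\bar{\mathcal G}$

### 4.1 Which discrimination times can one code achieve?

Different distances compete for the same cells. The next result is an analogue of Kraft's inequality and its converse.

**Theorem 4.1.**

1. *Every $f\in\bar{\mathcal G}$ satisfies $\sum_{j\ge0}H(f,2^{-j}/3)\le2n$. In particular,*
$$\sum_{j\ge2}H(f,2^{-j})\le2n,\qquad\sum_{j\ge1}\frac1{T(f,2^{-j})}\le3n.\tag{4.1}$$
2. *Let $b_1\ge\dots\ge b_m\ge1$ be integers with $\sum_jb_j\le n$. Some $f\in\bar{\mathcal G}$ has $T(f,2^{-j})\le1/b_j$ for all $j\le m$.*
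3. *For every $\varepsilon>0$ there is an integer $K_\varepsilon$ with the following property. If in addition $b_m\ge K_\varepsilon$ and $b_1+\sum_jb_j\le n$, then some $f\in\bar{\mathcal G}$ has $H(f,2^{-j})\ge(2-\varepsilon)b_j$ for all $j\le m$.*

*Proof.* (1) We define a sequence $1=z_0>z_1>\cdots$ that passes through all the periods of $f$.

- If $z_j=a\lambda_{k+1}$ with $k<m$ and an integer $2\le a\le q_k$, put $z_{j+1}=\lceil a/2\rceil\lambda_{k+1}$.
- If $z_j\le\lambda_m$, put $z_{j+1}=z_j/2$.

Then $z_j\ge2^{-j}$, and $t_j=z_j-z_{j+1}$ lies in $[z_j/3,z_j/2]\subset[2^{-j}/3,1/2]$. When $z_j\in(\lambda_{k+1},\lambda_k]$, Theorem 3.1 and (3.3) give
$$H(f,2^{-j}/3)\le\Phi(t_j)\le2W_kt_j.$$
For a given $k$, the corresponding $t_j$ add up to $\lambda_k-\lambda_{k+1}$. Therefore
$$\sum_{j\ge0}H(f,2^{-j}/3)\le2\sum_{k=1}^mW_k(\lambda_k-\lambda_{k+1})=2n.$$
The bounds (4.1) follow from monotonicity, $H(f,1/2)\le n$ and (2.1).

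(2) We repeat the cells of the extreme dyadic code of [OR23]. For each $k\le m$, take $b_k$ copies of the cell active on $[0,2^{-k})+2^{1-k}\mathbb Z$. This cell reads the $k$-th binary digit of the position. Two positions at distance at least $2^{-j}$ differ in some digit $k\le j$, so $\Delta\ge b_k\ge b_j$.

(3) Take $\lambda_k=2^{1-k}$, $n_1=2b_1$, and $n_k=b_k$ for $k\ge2$. The numbers $B_k=\lambda_kW_k$ satisfy $B_1=2b_1$ and $B_k=B_{k-1}/2+b_k$. By induction, $B_k\ge2b_k$.

We have $\Phi(1/2)=B_1$. For $k\ge2$ and $t\in[\lambda_k/2,\lambda_k]$,
$$\Phi(t)\ge2W_{k-1}t+2n_k(1-t/\lambda_k).$$
The right side is affine in $t$, with values $B_k$ and $B_{k-1}$ at the endpoints. Hence $D(2^{-j})\ge2b_j$. By Theorem 3.1, $H(f^*,2^{-j})\ge(1-\varepsilon/2)D(2^{-j})$ once $K_\varepsilon$ is large enough. ∎

### 4.2 The minimax discrimination time

For $\rho<2^{-n}$ the minimax time is infinite [OR23, Proposition 2.2]. The next result covers all other distances.

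**Corollary 4.2.** *Let $2^{-n}\le\rho\le1/2$ and $L=\log_2(1/\rho)$. Then*
$$\frac L{4n}\le\frac1{H(\bar{\mathcal G},\rho)}\le T(\bar{\mathcal G},\rho)\le\frac1{\lfloor n/\lceil L\rceil\rfloor}\le\frac{4L}n.$$
*Moreover, $H(\bar{\mathcal G},\rho)=(2+o(1))\,n/L$ when $L\to\infty$ and $n/L\to\infty$.*

*Proof.* At least $L-2$ indices $j\ge0$ satisfy $2^{-j}/3\ge\rho$. By Theorem 4.1(1), $H(\bar{\mathcal G},\rho)\le2n/(L-2)$ for $L>2$. Together with $H\le n$, this gives the first inequality and the asymptotic upper bound.

For the other direction, take $m=\lceil L\rceil$. Apply part (2) with $b_j=\lfloor n/m\rfloor$, and part (3) with $b_j=\lfloor n/(m+1)\rfloor$. ∎

### 4.3 The price of adaptation

Fix integers $1\le j_0\le j_1\le n/2$. With suprema over $\rho\in[2^{-j_1},2^{-j_0}]$, define
$$P=\inf_{f\in\bar{\mathcal G}}\sup_\rho\frac{T(f,\rho)}{T(\bar{\mathcal G},\rho)},\qquad P_H=\inf_{f\in\bar{\mathcal G}}\sup_\rho\frac{H(\bar{\mathcal G},\rho)}{H(f,\rho)}.$$

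**Theorem 4.3.** *Let $S=1+\sum_{j_0<j\le j_1}1/j$. Then $S/6\le P\le16S$. If $j_1\to\infty$ and $j_1=o(n)$, then, uniformly in $j_0$,*
$$P_H=(1+o(1))\Big(1+\log\frac{j_1}{j_0}\Big).$$

*Proof.* Write $\bar\jmath=\max(j,j_0)$, so that $S=\sum_{j=1}^{j_1}1/\bar\jmath$.

Suppose that $f$ is within a factor $P'$ of the minimax time on the range. For $1\le j\le j_1$, Corollary 4.2 gives
$$\frac1{T(f,2^{-j})}\ge\frac1{T(f,2^{-\bar\jmath})}\ge\frac{\lfloor n/\bar\jmath\rfloor}{P'}\ge\frac n{2P'\bar\jmath}.$$
Summing and using (4.1), we get $P'\ge S/6$.

Conversely, take $b_j=\lceil n/(2S\bar\jmath)\rceil$ for $1\le j\le j_1$. Their sum is at most $n/2+j_1\le n$. On the range, the code of Theorem 4.1(2) satisfies
$$T(f,\rho)\le2S\lceil L\rceil/n\le16S\,T(\bar{\mathcal G},\rho).$$

We turn to $P_H$. We have $j_0S\ge\sum_{j\le j_1}1/j\to\infty$ and $|S-1-\log(j_1/j_0)|\le1/j_0$. So it suffices to prove $P_H=(1+o(1))S$.

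Put $\eta_j=H(\bar{\mathcal G},2^{-\bar\jmath})$ for $0\le j\le j_1$. By Corollary 4.2, each $\eta_j$ is at most $4n/j_0=o(nS)$. By the same corollary, $\bar\jmath\,\eta_j/n$ is as close to $2$ as we wish once $j$ and $n/j_1$ are large. Therefore
$$\sum_{j=1}^{j_1}\eta_j=(2+o(1))\,nS,$$
and this remains true if boundedly many terms are added or removed. The first inequality of (4.1) gives $2nP_H\ge\sum_{j=2}^{j_1}\eta_j$. Hence $P_H\ge(1-o(1))S$.

For the upper bound, fix $\varepsilon\in(0,1)$ and take
$$b_j=\lceil(1-\varepsilon)\eta_{j-1}/(2S)\rceil+K_\varepsilon,\qquad1\le j\le j_1.$$
This sequence is nonincreasing. Since $j_1=o(n)$, we have $b_1+\sum_jb_j\le(1-\varepsilon+o(1))n$, so Theorem 4.1(3) eventually provides a code $f$. For $\rho$ in the range and $j=\lceil L\rceil$, we have $2^{-j}\le\rho\le2^{-\max(j-1,j_0)}$. Hence
$$H(f,\rho)\ge(2-\varepsilon)b_j\ge(1-\varepsilon)^2\,\frac{\eta_{j-1}}S\ge(1-\varepsilon)^2\,\frac{H(\bar{\mathcal G},\rho)}S.$$
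Let $\varepsilon\to0$. ∎

**Example 4.4 (A grid code as fast as place cells).** For $n\ge2$, take $b_j=\lceil n/(4j^2)\rceil$ for $j\le\lfloor n/2\rfloor$. The sum is at most $\pi^2n/24+n/2\le n$. Theorem 4.1(2) gives one code with
$$T(f,\rho)\le4\lceil\log_2(1/\rho)\rceil^2/n\qquad\text{for all }\rho\ge2^{-\lfloor n/2\rfloor}.$$
By Theorem 3.1, $T(\mathcal P,\rho)\ge1/\lfloor2n\rho\rfloor$. Up to an absolute constant, this code is therefore never slower than the best place cell code.

> **Summary of the results for the general class**
>
> 1. The minimax time is of order $\log(1/\rho)/n$ wherever it is finite.
> 2. For $j_1\le n/2$, adaptation on $[2^{-j_1},2^{-j_0}]$ is possible if and only if $j_1/j_0$ stays bounded.
> 3. On the whole range $[2^{-\lfloor n/2\rfloor},1/2]$, the best single code loses a factor of order $\log n$.

## 5 Results for arbitrary ratios and dimensions

Let $\Lambda\subset\mathbb R^d$ be a lattice whose shortest nonzero vector has length $1$, for instance the hexagonal lattice. Write $\|x\|_\Lambda$ for the distance from $x$ to $\Lambda$. Positions now lie in the closed ball of radius $1/4$ around the origin, and $T$ and $H$ are defined with the Euclidean distance.

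Fix a real ratio $r>1$. In a code of the class $\mathcal G_r$, each of the $n$ cells has an integer level $i\ge0$ and a compact convex field $K$ of diameter at most $1$. The cell is active at $s$ when $r^is\in K+\Lambda$. The fields and the number of cells at each level are free. In this section, constants depend on $\Lambda$ and $r$.

A *Pisot number* is a real algebraic integer $r>1$ whose other conjugates have modulus less than $1$. Examples are the integers $r\ge2$ and the golden ratio. We use two known results.

**(F1)** (Pisot; see [Sa63, Chapter I].) If $r$ is a Pisot number, then $\|r^i\|$ decays geometrically as $i\to\infty$. Conversely, if $\sum_{i\ge0}\|ur^i\|^2<\infty$ for some $u\ne0$, then $r$ is a Pisot number.

**(F2)** (Erdős [Er40] and Kahane [Ka71], in the form of [Sh14, Proposition 2.2].) There is a set $\mathcal E\subset(1,\infty)$ of Hausdorff dimension zero with the following property. For each $r\notin\mathcal E$ there is $\gamma>0$ such that, for all large $M$ and all $u\in[1,r]$, at least $\gamma M$ indices $0\le i<M$ satisfy $\|ur^i\|\ge\gamma$.

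These facts govern the Fourier decay of Bernoulli convolutions, and the three cases below follow the pattern of that theory.

**Theorem 5.1.** *There are $c,C>0$ such that the following holds.*

1. *If $r$ is a Pisot number, then for $e^{-cn}\le\rho\le1/4$,*
$$c\,\frac{\log(1/\rho)}n\le T(\mathcal G_r,\rho)\le C\,\frac{\log(1/\rho)}n.$$
*For large $n$, every code exceeds the minimax time by a factor at least $c\log n$ somewhere in this range.*
2. *If $r$ is not a Pisot number, then*
$$\lim_{\rho\to0}\ \limsup_{n\to\infty}\ \frac{n\,T(\mathcal G_r,\rho)}{\log(1/\rho)}=0.$$
3. *If $r\notin\mathcal E$, then a single code $f\in\mathcal G_r$ satisfies*
$$\frac1n\le T(\mathcal G_r,\rho)\le T(f,\rho)\le\frac Cn\qquad\text{for all }e^{-cn}\le\rho\le1/4.$$

*Proof.* **Lower bounds in (1).** Let $v\in\Lambda$ have length $1$, and let $j$ be an integer with $r^{-j}\le1/8$. Draw $s$ uniformly from the ball of radius $1/8$ around the origin.

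Consider a cell with level $i$ and field $K$. Choose $e\equiv r^{i-j}v\pmod\Lambda$ with $|e|=\|r^{i-j}\|$. If the cell separates $s$ from $s+r^{-j}v$, then $r^is\in Z+\Lambda$, where $Z=K\triangle(K-e)$.

By convexity, each line parallel to $e$ meets $Z$ in length at most $2|e|$, so $\operatorname{vol}Z\le C|e|$. The point $r^is$ is uniform in a ball of radius at least $1/8$, so its density modulo $\Lambda$ is at most $C$. The cell therefore separates the pair with probability at most $C\|r^{i-j}\|$.

Sum over the cells and over $j$. By (F1), every $f\in\mathcal G_r$ satisfies
$$\sum_{j:\ r^{-j}\le1/8}H(f,r^{-j})\le Cn\sum_{k\in\mathbb Z}\|r^k\|\le C'n.\tag{5.1}$$
By monotonicity and $H\le n$, this gives $H(f,\rho)\le Cn/\log(1/\rho)$, which is the lower bound on $T$.

Suppose that $f$ is within a factor $P'$ of the minimax time on the range. The upper bound in (1), proved below, gives $H(f,r^{-j})\ge c'n/(P'j)$ whenever $e^{-cn}\le r^{-j}\le1/8$. Then (5.1) forces $P'\ge c''\log n$ for large $n$.

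**A family of codes.** Fix $\varepsilon>0$ and an integer $M\ge1$ such that $N=\lfloor n/(2M)\rfloor\ge N_\varepsilon$, with $N_\varepsilon$ as in Lemma 7.2. At each level $0\le i<2M$, place $N$ cells whose fields are the balls of that lemma. For two positions with difference $h$,
$$H^f_{s,s'}\ge c_0N\sum_{0\le i<2M}\big(\|r^ih\|_\Lambda-\varepsilon\big)_+.\tag{5.2}$$
In the rest of the proof, $r^{-M}\le|h|\le1/2$.

**Upper bound in (1).** Some $0\le i<M$ satisfies $1/(2r)<r^i|h|\le1/2$. For this $i$ we have $\|r^ih\|_\Lambda=r^i|h|$. With $\varepsilon=1/(4r)$, (5.2) gives $H(f,r^{-M})\ge cN$. Take $M=\lceil\log_r(1/\rho)\rceil$. The condition $N\ge N_\varepsilon$ holds for $\rho\ge e^{-cn}$ if $c$ is small.

**Proof of (2) and (3).** Put
$$G(M)=\min_{u\in[1,r]}\sum_{0\le i<M}\|ur^i\|.$$
Fix a basis of the dual lattice of $\Lambda$. One of its vectors $w$ satisfies $c|h|\le|\langle w,h\rangle|\le C$. Choose an integer $i_0$ with $r^{i_0}|\langle w,h\rangle|\in[1,r]$. Then $-C\le i_0\le M+C$, so all but boundedly many of the indices $i_0,\dots,i_0+M-1$ lie in $[0,2M)$.

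Since $\|\langle w,x\rangle\|\le|w|\,\|x\|_\Lambda$ for all $x$, inequality (5.2) yields
$$H(f,r^{-M})\ge cN\big(G(M)-C-CM\varepsilon\big),\tag{5.3}$$
with constants that do not depend on $\varepsilon$.

Suppose that $G$ is bounded by some $B$. The compact sets $\{u\in[1,r]:\sum_{i<M}\|ur^i\|\le B\}$ are then nonempty and decreasing in $M$, so they have a common point. By (F1), $r$ is a Pisot number.

In case (2) we therefore have $G(M)\to\infty$. Take $M=\lceil\log_r(1/\rho)\rceil$ and $\varepsilon=1/M$ in (5.3). For small $\rho$ this gives $\limsup_n nT(\mathcal G_r,\rho)\le CM/G(M)$, which proves (2).

In case (3), (F2) gives $G(M)\ge\gamma^2M$ for large $M$. Fix $\varepsilon$ so small that the bracket in (5.3) is at least $\gamma^2M/2$ for large $M$. With $M=\lfloor n/(2N_\varepsilon)\rfloor$, we get $H(f,r^{-M})\ge c'n$ for large $n$. Choose $c$ so that $e^{-cn}\ge r^{-M}$ for these $n$, and so that the stated range is empty for the finitely many others. The bound $T\ge1/n$ holds for every code. ∎

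## 6 Conclusion, discussion and perspectives

**On given modules.** The discrimination time is governed by the explicit function $\Phi$. When the phases are coordinated across modules, even modules with very few cells contribute fully.

**On the choice of modules.** With nested periods, all scales of distance draw on the common budget (4.1). This explains both the factor $\log(1/\rho)$ and the failure of adaptation. Up to constants, an optimal compromise over all scales uses dyadic periods and gives the $j$-th coarsest module a share of the cells proportional to $1/j$.

**Place cells versus grid cells.** It was suggested in [OR23] that place cells may be faster than grid cells for distant positions. Example 4.4 shows that, with suitable module sizes, this advantage is at most a constant factor. For almost every ratio, Theorem 5.1 gives a grid code that is within a constant factor of the best binary code of any kind, down to exponentially small distances.

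**Limitations and open problems.** We do not know the true order of the additive error in (3.1). The sharp constants concern $H$, and they determine the normalization $T$ only within the factor $2$ of (2.1). The constants of Section 5 are not explicit. The ratios $\sqrt2$ and $3/2$, which are close to the measured value, fall under Theorem 5.1(2), but we do not know whether they satisfy the conclusion of Theorem 5.1(3).

## 7 Auxiliary results

Van der Corput sequences with variable bases and permuted digits were studied by Faure [Fa81] and by Chaix and Faure [CF93]; see the survey [FKP15]. Permutations of small discrepancy are studied in [Co04]. The next lemma uses the standard block decomposition of this theory. We give a proof because we need a bound that is uniform in the bases and depends only on the product $|I||J|$.

**Lemma 7.1.** *There is an absolute constant $C_0$ with the following property. For all integers $q_1,q_2,\ldots\ge2$, with $Q_k=q_1\cdots q_{k-1}$, there is a sequence $(x_j)_{j\ge0}$ in $[0,1)$ satisfying (V1) and (V2).*

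*Proof.* Let $\sigma_k$ be a permutation of $\{0,\dots,q_k-1\}$ that fixes $0$. For $j=\sum_kj_kQ_k$ with $0\le j_k<q_k$, put
$$x_j=\sum_{k\ge1}\frac{\sigma_k(j_k)}{Q_{k+1}}.$$
In a $k$-block, the digits $j_1,\dots,j_{k-1}$ take all possible values and the other digits are fixed. This gives (V1).

Call a permutation $\sigma$ of $\{0,\dots,q-1\}$ *$\kappa$-regular* if, for all subintervals $U,V$ of this set,
$$\Big||\sigma(U)\cap V|-\frac{|U||V|}q\Big|\le\kappa\log\Big(2+\frac{|U||V|}q\Big).$$

**Step 1: if all $\sigma_k$ are $\kappa$-regular with $\kappa\ge1$, then (V2) holds with constant $C\kappa$.**

Write $E(I,J)=N(I,J)-|I||J|$, which is additive in each argument. Half-open intervals of length $1$ contribute nothing, so we may assume $0<|J|\le1$.

A *$k$-run* is a union $Y$ of consecutive $k$-blocks inside one $(k+1)$-block. Its $k$-th digits form an interval $U$, and $|Y|=|U|Q_k$. We claim that
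$$|E(Y,J)|\le C\kappa\log\big(2+\min(q_k,|Y||J|)\big).\tag{7.1}$$
Cut each period $[a/Q_k,(a+1)/Q_k)$ into $q_k$ equal slots. The set $\bigcup_{j\in Y}(x_j+\mathbb Z)$ has one point in each slot whose number lies in $\sigma_k(U)$, and none in the others. So whole periods contribute nothing to $E(Y,J)$.

The rest of $J$ consists of at most two intervals, each inside one period. For such an interval, let $V$ be the set of slots that it contains entirely. These slots contribute at most $\kappa\log(2+|U||V|/q_k)$ in absolute value, and $|U||V|/q_k\le\min(q_k,|Y||J|)$. At most two slots are met partially, and each contributes at most $1$. This proves (7.1).

Let $k_0$ be the largest $k$ with $Q_k|J|\le1$. Remove from the ends of $I$ at most two pieces, each inside a $k_0$-block, so that what remains is a union of $k_0$-blocks. Each removed piece $I'$ has $N(I',J)\le1$ by (V1), and $|I'||J|\le1$. It therefore contributes at most $1$.

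If the remainder is nonempty, split it into maximal blocks. Their levels lie between $k_0$ and some $k_1$ with $Q_{k_1}\le|I|$. Those of level $k$ form at most two $k$-runs, because an interval meets at most two $(k+1)$-blocks partially.

By (7.1), the levels $k_0$ and $k_1$ contribute at most $C\kappa\log(2+|I||J|)$. The intermediate levels, if there are any, contribute at most
$$C\kappa\sum_{k_0<k<k_1}\log q_k=C\kappa\log\frac{Q_{k_1}}{Q_{k_0+1}}\le C\kappa\log(|I||J|).$$

**Step 2: regular permutations exist for every $q$, with an absolute $\kappa$.**

The identity of $\{0,1\}$ is $1$-regular. By Step 1, the binary van der Corput sequence $(y_j)$, obtained when all $q_k=2$, satisfies (V2) with an absolute constant $C_1$. Let $\sigma(j)$ be the rank of $y_j$ among $y_0,\dots,y_{q-1}$, counted from $0$. Then $\sigma(0)=0$.

Let $U,V$ be nonempty subintervals. Choose $J=(a,b]$ of length at most $1$ such that, for $j<q$, the set $y_j+\mathbb Z$ meets $J$ exactly when $\sigma(j)\in V$. Put $z=q|J|$ and $\beta=|U|/q\le1$. Two applications of (V2) give
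$$\big||V|-z\big|\le C_1\log(2+z),\qquad\big||\sigma(U)\cap V|-\beta z\big|\le C_1\log(2+\beta z).$$
By concavity, $\beta\log(2+z)\le\log(2+\beta z)$. Hence
$$\big||\sigma(U)\cap V|-\beta|V|\big|\le2C_1\log(2+\beta z).$$
Finally, $z\le|V|+C_1\log(2+z)$ and $|V|\ge1$ imply $z\le C|V|$. So $\sigma$ is $\kappa$-regular for an absolute $\kappa$. Step 1, applied with these permutations, completes the proof. ∎

**Lemma 7.2.** *Let $\Lambda$ be as in Section 5. There is $c_0>0$, and for each $\varepsilon>0$ an integer $N_\varepsilon$, with the following property. For every $N\ge N_\varepsilon$ there are closed balls $K_1,\dots,K_N$ of radius $1/4$ such that, for all $x,y\in\mathbb R^d$, at least $c_0N(\|x-y\|_\Lambda-\varepsilon)$ of the sets $K_a+\Lambda$ contain $x$ but not $y$.*

*Proof.* Translate $y$ by a lattice vector so that $|x-y|=\|x-y\|_\Lambda$. All other translates of $y$ are then at distance at least $1/2$ from $x$.

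The suitable centers form a subset $Z$ of the torus $\mathbb R^d/\Lambda$. Up to a null set, $Z$ is the injective image of $B(x,1/4)\setminus B(y,1/4)$. Integrating along chords parallel to $x-y$ gives $\operatorname{vol}Z\ge c\min(|x-y|,1/2)$. As $\|\cdot\|_\Lambda$ is bounded, $Z$ has relative volume at least $2c_0\|x-y\|_\Lambda$ for some $c_0>0$.

Cut the torus into $p^d$ congruent parallelepipeds of diameter at most $C/p$. The boundary of $Z$ lies in two spheres of radius $1/4$, so the parallelepipeds that meet it have total relative volume at most $C/p$. Choose $p$ such that this is at most $2c_0\varepsilon$, and put $N_\varepsilon=p^d$.

Place $\lfloor N/p^d\rfloor\ge N/(2p^d)$ centers in each parallelepiped, and the remaining centers anywhere. Then $Z$ contains at least $c_0N(\|x-y\|_\Lambda-\varepsilon)$ centers. ∎
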